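\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\umin}{U_{\min}}
\newcommand{\umax}{U_{\max}}
\newcommand{\Ln}{$\mathrm{L}^\natural$}

\title{How hard is transparent shipment pricing?\\ Faster exact optimization on regular fee ladders\\ and hardness on general ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
An online retailer posts a same-day shipment fee for each of the $T$ periods before a daily deadline and pays a penalty for late orders. For uniform valuations and $n_f$ equally spaced fees, Mohring, Drent, Adan, and van Jaarsveld find the most profitable schedule with $\tilde O(n_f^7T^{14})$ policy evaluations. Current submodular minimization algorithms lower this to $\tilde O(n_f^2T^4)$. We study how much of this effort is needed and what happens for other fee sets.

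\noindent\textbf{Methodology/results:}
In the same stationary model, we find an exactly optimal schedule with $O(d^3\log(2d)\log(2n_fT))$ evaluations, where $d\le\min\{T,n_f\}$. For fixed demand, capacity, valuations, and penalty rate, $d=O(\log n_f)$, so the bound is polylogarithmic in both $T$ and $n_f$. The proof combines discrete convexity, a conjugate representation of policies, and a bound on how early fees start to move. For arbitrary valuations and finite fee sets, we come within $\varepsilon$ times the maximum fee revenue of the optimal profit. The running time is $2^{O(1/\varepsilon)}$ times a polynomial in the input length, $T$, the demand rate, and a congestion parameter. Unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\varepsilon$ cannot be made polynomial, even for uniform valuations and a subset of an equally spaced grid.

\noindent\textbf{Managerial implications:}
With uniform valuations and a full grid, finer time steps and price steps require few additional evaluations, and at most 32 evaluations decide whether an increasing two-level schedule is globally optimal. Removing price points from the grid can make optimization much harder.
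\end{abstract}

\section{Introduction}

A same-day order placed in the morning leaves a fulfillment center many hours to pick and pack it. The same order placed just before the carrier departs leaves almost none. Retailers can respond with a fee that depends on the time of day. If the schedule is published and repeats daily, customers know in advance what they will pay.

Mohring et al.\ (2023) formalize such transparent policies. A cycle has $T$ periods, demand is Poisson, capacity is random, valuations are uniform, and fees come from a grid of $n_f$ equally spaced values. Their main result (Propositions 1 and 2) is that profit is supermodular in the cumulative demand profile. An optimal policy is therefore found by submodular function minimization (SFM) on $N=n_fT(T+1)/2$ elements, for which they state a bound of $O(N^7\log N)$ policy evaluations. The algorithm of Ene and Nguyen (2026) improves this to $O(N^2\log N)$. The ground set itself remains large: five-minute periods and 40 fees give $N>1.6$ million. This leads to three questions:
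\begin{enumerate}
\item[(1)] Resolution: Must the effort grow polynomially with the numbers of periods and fees?
\item[(2)] Certification: How can a retailer check that a simple policy is optimal?
\item[(3)] Generality: What can be computed for other valuation distributions and fee sets?
\end{enumerate}

To answer the first question, we reduce the problem to discrete convex minimization in
\[
d=\min\{T,n,L\}
\]
variables. Here $n<n_f$ counts the relevant fees. The number $L$ is the length of a window before the deadline, outside of which the optimal fee moves by at most one step. It is independent of $T$ and logarithmic in the ratio of the penalty rate to the fee step. Table~\ref{tab} compares the resulting bounds. We also remove the evaluation oracle: for a fixed system with rational data and finitely supported capacity, a policy within $\eta$ of optimal can be computed in time polynomial in $\log T$, $\log n_f$, and $\log(1/\eta)$.

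\begin{table}[h]
\centering\small
\caption{Evaluations that suffice for exact optimization with uniform valuations and a full fee grid. The notation $\tilde O$ hides powers of $\log(n_fT)$.}\label{tab}
\begin{tabular}{ll}
\toprule
Mohring et al.\ (2023) & $\tilde O(n_f^7T^{14})$\\
Their reduction with the algorithm of Ene and Nguyen (2026) & $\tilde O(n_f^2T^4)$\\
This paper, for all parameter values & $\tilde O(\min\{T,n_f\}^3)$\\
This paper, with all parameters other than $T,n_f$ fixed & $O(\log^3 n_f\,\log\log n_f\,\log(n_fT))$\\
\bottomrule
\end{tabular}
\end{table}

For the second question, we show in the same setting that an increasing schedule with $k$ fee levels needs to be compared with fewer than $4^k$ alternatives, whatever $T$ and $n_f$ are.

For the third, we give an additive approximation scheme for arbitrary valuations and finite fee sets. We then prove that the problem is strongly NP-hard, and has no fully polynomial scheme of this kind unless $\mathrm P=\mathrm{NP}$. The hard instances differ from the model of Mohring et al.\ only in that some fees are deleted from the grid.

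We review related work in \S\ref{sec:lit} and state the model in \S\ref{sec:model}. Structural properties follow in \S\ref{sec:structure}, the algorithms and the hardness result in \S\ref{sec:opt}, and conclusions in \S\ref{sec:end}.

\section{Literature review}\label{sec:lit}

Our application belongs to the literature on pricing under congestion. Our methods come from discrete convex analysis.

\subsection{Pricing in fulfillment and queueing systems}
The closest work is Mohring et al.\ (2023). We take from it the model, the use of cumulative demand as the decision variable, and the fact that sorting fees in increasing order never lowers profit. Banerjee et al.\ (2025) study one-level and two-level same-day prices for a delivery fleet. Bergquist and Elmachtoub (2023) compare static and dynamic prices in queues without recurring deadlines.

Our approximation scheme uses the concave envelope of the revenue curve, as in Myerson (1981). It also divides time between neighboring prices, as in Gallego and van Ryzin (1994).

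\subsection{Discrete convexity in queueing systems}
Hajek (1985) and Altman et al.\ (2000) show that queueing costs are multimodular in the sequence of admitted jobs. Multimodularity amounts to \Ln-convexity in cumulative variables. In appointment scheduling, Kaandorp and Koole (2007) and Zacharias and Yunes (2020) prove multimodularity in the numbers of patients per slot. Begen and Queyranne (2011) prove L-convexity in the appointment times.

Our Proposition~\ref{prop:primal} adapts the first of these viewpoints to Poisson rates, and Proposition~\ref{prop:dual} is analogous to the second. The passage between them is the classical conjugation of integer partitions. What requires proof is that the conjugate pricing problem has an exact relaxation that is discretely convex.

\subsection{Minimization algorithms}
We use the theory in Murota (2003), the scaling algorithm of Kolmogorov and Shioura (2009), and the SFM algorithm of Ene and Nguyen (2026) without modification. Our gains come from reducing the problem that these algorithms receive.

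\section{Model}\label{sec:model}

\subsection{Problem description}

\paragraph{Order fulfillment process.}
Each operating cycle has periods $\tau=0,\dots,T-1$ and ends with a deadline. Demands per period are i.i.d.\ Poisson with mean $\lambda$. Capacities are i.i.d.\ copies of a nonnegative integer variable $K$, independent of demand, and $\rho=\lambda/\E[K]<1$. Express orders are due at the next deadline and regular orders one cycle later. Orders that are late or due at the next deadline have priority.

For $0\le a\le\lambda$, define the \emph{congestion parameter}
\[
\kappa(a):=\frac{6\,\E[K^2]}{(\E[K]-a)^2}=\frac{6(1+scv[K])}{(1-a/\E[K])^2},
\]
where $scv$ is the squared coefficient of variation. If $\E[K^2]=\infty$, use in this definition a truncation of $K$ whose mean exceeds $\lambda$.

\paragraph{Customer choice and fees.}
Every customer orders. A customer selects express shipment if her valuation $U$ for it exceeds the fee, and valuations are i.i.d. A \emph{fee ladder} is a list $\varphi_0>\dots>\varphi_n\ge0$ whose express rates $v_k=\lambda\p(U>\varphi_k)$ satisfy $0=v_0<\dots<v_n$. The fee $\varphi_0$ stands for not offering express shipment.

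The revenue per period is $r_k=\varphi_kv_k$, and we put $\Delta_k=r_k-r_{k-1}$. Fees below the highest revenue-maximizing fee add demand without adding revenue, so we discard them. Thus $r_n=\max_k r_k$. We assume $n\ge1$, as the problem is otherwise trivial.

\begin{definition}[Regular ladder]
A ladder is \emph{regular with curvature} $\gamma\ge0$ if $v_k=kh$ for some $h>0$ and $\Delta_k-\Delta_{k+1}\ge\gamma h$ for $1\le k<n$.
\end{definition}

The setting of Mohring et al., which we call the \emph{uniform grid}, has $U$ uniform on $[\umin,\umax]$ and $\varphi_k=\umax-k\delta_f$, where $\delta_f=(\umax-\umin)/n_f$. It is regular with $h=\lambda/n_f$, $\gamma=2\delta_f$, and $n<n_f$. Any continuous valuation distribution whose revenue is concave in the express rate also gives a regular ladder when fees are placed at equally spaced quantiles.

\paragraph{Shipment policy.}
A policy $m\in\{0,\dots,n\}^T$ charges $\varphi_{m_\tau}$ in period $\tau$. It is \emph{monotone} if $m_0\ge\dots\ge m_{T-1}$, that is, if fees never fall. A \emph{run} is a maximal interval on which $m$ is constant. A cutoff point corresponds to a final run with $m_\tau=0$.

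\subsection{Performance measures}
Let $X$ be the stationary total backlog at the start of a cycle. It does not depend on the policy, and all of it is due by the next deadline. Given express rates $x\in[0,\lambda]^T$, the express orders $E_\tau$ are independent Poisson variables with means $x_\tau$. Starting from $X_0=X$, the urgent backlog follows $X_{\tau+1}=(X_\tau+E_\tau-K_\tau)^+$. The number of backorders is
\begin{equation}\label{eq:B}
B=X_T=\max_{0\le s\le T}\Big\{V_s+\sum_{\tau=s}^{T-1}E_\tau\Big\},
\qquad V_s:=X\,\ind\{s=0\}-\sum_{\tau=s}^{T-1}K_\tau .
\end{equation}
Write $b(x)=\E[B]$. With penalty rate $\beta>0$, the expected profit per cycle is
\[
G(m)=\sum_{\tau}r_{m_\tau}-\beta\, b(v_{m_0},\dots,v_{m_{T-1}}).
\]
Let $G^*$ be its maximum, and let $R^{\max}=Tr_n$ be the maximum fee revenue.

We measure effort in two ways. Like Mohring et al., we count exact \emph{evaluations} of $G$ and arithmetic operations. We also give bounds on \emph{bit time}, which use no oracle. For these, the data are rational, $K$ is given by a finite list of values and probabilities, and $T$ is written in binary. A ladder is given by its fees and rates, or, for the uniform grid, by $\umin$, $\umax$, and $n_f$ in binary. Policies are represented by their runs.

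\section{Structural properties of the shipment policy}\label{sec:structure}

This section gives three formulations of the problem on a regular ladder, with $T$, $n$, and $L$ variables. The proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Discrete convexity]
A function $F:\Z^{d+1}\to\R\cup\{+\infty\}$ is \emph{L-convex} if it is submodular and $F(p+\one)=F(p)+c$ for a constant $c$. Fixing one coordinate at zero gives an \emph{\Ln-convex} function of $d$ variables. The negative of such a function is \emph{\Ln-concave}.
\end{definition}

\subsection{Remaining demand profile}
The \emph{remaining demand profile} of a policy is $y_s(m)=\sum_{\tau\ge s}m_\tau$ for $s=0,\dots,T$. Thus $y_T=0$.

\begin{proposition}[Discrete concavity]\label{prop:primal}
\leavevmode
\begin{enumerate}
\item[(1)] There is a nondecreasing submodular function $H:\R^{T+1}\to\R$, with $H(Y+c\one)=H(Y)+c$ for all real $c$, such that $b(x)=H(Y)$ when $Y_s=\sum_{\tau\ge s}x_\tau$.
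\item[(2)] The function $b$ is jointly convex.
\item[(3)] On a regular ladder, $G$ is \Ln-concave in $(y_0,\dots,y_{T-1})$.
\end{enumerate}
\end{proposition}

Part (1) adds a translation identity to the submodularity found by Mohring et al. It also recovers their monotonicity result, for every ladder. Sorting the rates in any interval of periods into nonincreasing order preserves revenue and raises no $Y_s$. Hence \emph{sorting never lowers profit}.

\subsection{Valuation profile}
A monotone policy can be described by its $n$ switching times. To exploit this, define the \emph{valuation profile}
\[
z_k(m)=\sum_\tau\min\{m_\tau,k\},\qquad k=0,\dots,n.
\]
On a regular ladder, $hz_k$ is the expected number of express orders per cycle from customers whose valuation exceeds $\varphi_k$.

Valuation profiles are concave in $k$. The maximum of two concave sequences need not be concave, so lattice methods do not apply directly. We therefore relax to the set
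\[
\mathcal Z=\{z\in\Z^{n+1}: 0\le z_k-z_{k-1}\le T\text{ for }k=1,\dots,n\}
\]
and define $\hat y_s(z)=\max_{0\le k\le n}(z_k-ks)$ for $s=0,\dots,T$.

\begin{proposition}[Conjugate formulation]\label{prop:dual}
Let the ladder be regular, and consider $z\in\mathcal Z$ with $z_0=0$.
\begin{enumerate}
\item[(1)] The vector $\hat y(z)$ is the remaining demand profile of a monotone policy $\hat m(z)$.
\item[(2)] The function $\hat G(z):=\sum_{k=1}^n\Delta_k(z_k-z_{k-1})-\beta\,b(h\,\hat m(z))$ is \Ln-concave in $(z_1,\dots,z_n)$.
\item[(3)] If $z$ maximizes $\hat G$, then $\hat m(z)$ is an optimal policy.
\end{enumerate}
\end{proposition}

In this formulation, the number of periods affects the range of the variables but not their number.

\subsection{Early-cycle fees}
When both $T$ and $n$ are large, a third reduction applies. Postponing an order within the early part of the cycle matters only if express demand keeps pace with capacity over a long stretch before the deadline, which is exponentially unlikely. Define
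\begin{equation}\label{eq:L}
L:=1+\big\lfloor\kappa(v_n)\,\ln^+(\beta/\gamma)\big\rfloor,
\end{equation}
where $\ln^+=\max\{\ln,0\}$, and let $L=\infty$ if $\gamma=0$. Any larger integer may be used in place of $L$ below.

\begin{proposition}[Nearly constant early fees]\label{prop:early}
Let the ladder be regular and $L<T$. Call the periods $0,\dots,T-L$ \emph{early}.
\begin{enumerate}
\item[(1)] Fix the fees in the other periods and the sum of $m_\tau$ over the early periods. Then profit is maximized by making the early $m_\tau$ nonincreasing with $m_0-m_{T-L}\le1$.
\item[(2)] The resulting profit is \Ln-concave in the $L$ variables $(y_0,y_{T-L+1},\dots,y_{T-1})$.
\end{enumerate}
\end{proposition}

In particular, some optimal policy uses at most $L+1$ different fees, however long the cycle is.

\subsection{Certifying a simple policy}

\begin{proposition}[Optimality test]\label{prop:test}
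Let the ladder be regular and let $m$ be a monotone policy with $k$ runs. If $m$ is not optimal, a better policy is obtained by adding one to the first entry of some runs and subtracting one from the last entry of some runs. Hence at most $4^k$ evaluations decide whether $m$ is optimal.
\end{proposition}

Mohring et al.\ recommend two increasing fee levels, possibly followed by a cutoff. Entries after the cutoff cannot be lowered, so $4\cdot4\cdot2=32$ evaluations decide whether such a policy is optimal among all policies on the ladder.

\section{Optimizing shipment fees}\label{sec:opt}

\subsection{Regular ladders}
Our main result follows by solving the smallest of the three formulations.

\begin{theorem}[Optimization on regular ladders]\label{thm:main}
Let the ladder be regular and let $d=\min\{T,n,L\}$.
\begin{enumerate}
\item[(1)] An optimal policy can be found by $O(d\log(2nT))$ submodular minimizations on at most $d$ elements. This gives a deterministic algorithm with
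\[
O\big(d^3\log(2d)\,\log(2nT)\big)
\]
evaluations and $\mathrm{poly}(d,\log(2nT))$ further arithmetic operations.
\item[(2)] For $\eta\in(0,1)$, a policy with profit at least $G^*-\eta$ can be found in bit time polynomial in $d$, $\lambda$, $\kappa(\lambda)$, $\log(1/\eta)$, and the input length.
\end{enumerate}
\end{theorem}

\begin{corollary}[Uniform grid]\label{cor}
On the uniform grid, Theorem~\ref{thm:main} holds with $d\le\min\{T,n_f\}$. Moreover:
\begin{enumerate}
\item[(1)] If $\lambda$, $K$, $\beta$, $\umin$, and $\umax$ are fixed, then $d=O(\log n_f)$ uniformly in $T$.
\item[(2)] If $\umin=0$, then $d\le1+24(1+scv[K])\ln^+(\beta/(2\delta_f))$ for every utilization $\rho<1$.
\end{enumerate}
\end{corollary}

Part (2) covers the valuation model in the numerical study of Mohring et al. In that model, the bound on the number of evaluations does not deteriorate as the center approaches full utilization.

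\subsection{General ladders}
A retailer may use irregular price points, and estimated valuations need not give a concave revenue curve. Joint convexity of $b$ still yields guarantees. Since $G^*$ can be zero or negative, we measure the loss relative to $R^{\max}$.

\begin{theorem}[Approximation]\label{thm:approx}
Consider any valuation distribution and any fee ladder, and let $\eta,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] A monotone policy with profit at least $G^*-R^{\max}/T-\eta$ can be found in bit time polynomial in $T$, $\lambda$, $\kappa(\lambda)$, $\log(1/\eta)$, and the input length.
\item[(2)] A monotone policy with profit at least $G^*-\varepsilon R^{\max}$ can be found in bit time $2^{O(1/\varepsilon)}$ times a polynomial in $T$, $\lambda$, $\kappa(\lambda)$, and the input length.
\end{enumerate}
\end{theorem}

Up to $\eta$, the loss in part (1) is the maximum revenue of a single period. The next result shows that some loss is unavoidable for efficient algorithms unless $\mathrm P=\mathrm{NP}$.

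\begin{theorem}[Hardness]\label{thm:hard}
There is a constant $c_0$ such that finding a policy with profit at least $G^*-T^{-c_0}R^{\max}$ is NP-hard. This holds even if valuations are uniform, the ladder is a subset of a uniform grid, and $n_f$, $\kappa(\lambda)$, and all numerators and denominators in the input are bounded by a polynomial in $T$.
\end{theorem}

Exact optimization on general ladders is thus strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, the factor $2^{O(1/\varepsilon)}$ in Theorem~\ref{thm:approx} cannot be replaced by a polynomial in $1/\varepsilon$. The proof encodes a graph in a single i.i.d.\ capacity distribution, using rare capacity values that each match the express demand of one particular interval of periods.

\section{Concluding remarks}\label{sec:end}

On a regular ladder, transparent shipment pricing is governed by the smallest of three numbers: the number of periods, the number of fees, and the length of a window before the deadline. For a fixed system on the uniform grid, polylogarithmically many evaluations therefore give an exact optimum. On general ladders the problem is strongly NP-hard but admits an additive approximation scheme.

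These are worst-case bounds, and we have not tested the algorithms numerically. The hard instances have large, though polynomially bounded, parameters. All results assume that fees affect the choice of shipment option but not the decision to buy. Price-sensitive total demand remains to be studied.

\appendix

\section{Time-dependent demand and capacity}

The proofs of Propositions~\ref{prop:primal} and~\ref{prop:dual} do not use that capacities are identically distributed. Theorem~\ref{thm:main}(1) therefore holds with $d=\min\{T,n\}$ in a stable system whose capacity distribution depends on the period.

Mohring et al.\ also discuss period-dependent demand rates $\lambda_\tau$. A common fee grid then gives different rate increments in different periods, and Theorem~\ref{thm:main} does not apply. In fact, when both demand and capacity vary, exact optimization is NP-hard already for $n_f=2$.

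To see this, take a \textsc{Partition} instance of positive integers $a_0,\dots,a_{T-1}$ with sum $S$. Let $\lambda_\tau=a_\tau/(2S)$ and $\beta=1$, and let $U$ be uniform on $[0,2f]$. Let capacity be one in the last period and zero otherwise. Offering the fee $f$ in a set $J$ of periods gives the total express rate $t=\sum_{\tau\in J}a_\tau/(4S)\in[0,1/4]$.

Flow balance gives $\p(X=0)e^{-1/2}=1/2$, so profit equals $(f-1)t-\frac12e^{1/2-t}$ plus a constant. Its second derivative is at most $-1/2$, and for $f=1-\frac12e^{3/8}$ its maximizer is $t=1/8$. If an equal partition exists, every other attainable $t$ loses at least $1/(64S^2)$. The optimal policies are then exactly the equal partitions, and this remains true when $f$ is replaced by a rational within $1/(20S^2)$.

\section{Proofs}\label{app:proofs}

We collect the tools in \ref{app:tools}. The structural properties are proved in \ref{app:structure}, the algorithmic results in \ref{app:alg}, and the hardness result in \ref{app:hard}.

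\subsection{Preliminaries}\label{app:tools}

Let $F$ be \Ln-convex on $\Z^d$, and let $\chi_S$ be the indicator vector of a set $S$. Facts (F1)--(F4) are in Murota (2003, Chapter 7).
\begin{enumerate}
\item[(F1)] $F(p)+F(q)\ge F(\lceil(p+q)/2\rceil)+F(\lfloor(p+q)/2\rfloor)$.
\item[(F2)] If the domain of $F$ is bounded, minimizing over some coordinates leaves an \Ln-convex function of the others.
\item[(F3)] A point $p$ of the domain is a minimizer if $F(p)\le F(p\pm\chi_S)$ for all $S$.
\item[(F4)] The interpolation $\bar F(p)=\int_0^1F(\lfloor p+t\one\rfloor)\,dt$ is convex and finite on the convex hull of the domain. It is a weighted average of at most $d+1$ values of $F$.
\item[(F5)] If the domain has $\ell_\infty$-diameter at most $D\ge1$ and one of its points is known, then $F$ can be minimized by $O(d\log(2D))$ minimizations of submodular functions $S\mapsto F(p\pm a\chi_S)$, where $a$ is a positive integer (Kolmogorov and Shioura 2009).
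\item[(F6)] A submodular function on $d$ elements can be minimized deterministically with $O(d^2\log(2d))$ evaluations and $\mathrm{poly}(d)$ real arithmetic operations (Ene and Nguyen 2026). The same holds on an explicitly given ring family, by the standard reduction in Schrijver (2000).
\item[(F7)] Let $P$ be a full-dimensional rational polytope. Suppose a continuous convex function $P\to[-M,M]$ can be approximated at rational points to any given accuracy. Then a rational point of $P$ with value within $\eta$ of the minimum can be found in oracle time polynomial in the encoding lengths of $P$, $M$, and $\eta$ (Gr\"otschel et al.\ 1988, \S4.3).
\end{enumerate}
Using Schrijver's algorithm in place of (F6) would change only the power of $d$ in Theorem~\ref{thm:main}.

\begin{lemma}[Long windows]\label{lem:tail}
Let $W_u=\sum_{j=1}^u(A_j-K_j)$, where all variables are independent, $K_j\sim K$, and each $A_j$ is Poisson with mean at most $a\le\lambda$. Then
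\[
\p(W_u\ge0\text{ for some }u\ge\ell)\le e^{-\ell/\kappa(a)}.
\]
\end{lemma}

\begin{proof}
Truncating $K$ only increases $W_u$, so assume $q=\E[K^2]<\infty$. Let $\mu=\E[K]$. Since $K$ is an integer, $q\ge\mu>a$. Put $t=(\mu-a)/(3q)\le1/3$. The bounds $e^t-1\le t+t^2$ and $e^{-tK}\le1-tK+t^2K^2/2$ give
\[
\ln\E[e^{t(A_j-K_j)}]\le-t(\mu-a)+\tfrac32t^2q=-1/\kappa(a).
\]
Thus $\exp(tW_u+u/\kappa(a))$ is a nonnegative supermartingale that starts at one. On the stated event it reaches $e^{\ell/\kappa(a)}$, and the maximal inequality gives the claim.
\end{proof}

The backlog $X$ is distributed as $\sup_{u\ge0}W_u$ with all means equal to $\lambda$. Since $W_u\le\sum_jA_j$, Lemma~\ref{lem:tail} and the Cauchy--Schwarz inequality give, for any means at most $\lambda$,
\begin{equation}\label{eq:tail}
\E[W_u^+]\le(\lambda u+1)\,e^{-u/(2\kappa(\lambda))}.
\end{equation}
In particular, $\E[X]<\infty$.

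\subsection{Proofs of the structural properties (Propositions \ref{prop:primal}--\ref{prop:test})}\label{app:structure}

\begin{proof}[Proof of Proposition~\ref{prop:primal}]
\emph{Part (1):} Let $\mathcal N$ be a unit-rate Poisson process on $\R$, independent of $(V_s)$. We view it as a nondecreasing function with $\mathcal N(0)=0$. Define
\[
M(Y)=\max_{0\le s\le T}\{V_s+\mathcal N(Y_s)\},\qquad H(Y)=\E[M(Y)].
\]
The expectation is finite because $\mathcal N(Y_T)\le M(Y)\le X+\max_s\mathcal N(Y_s)$. If $Y_s=\sum_{\tau\ge s}x_\tau$, the increments $\mathcal N(Y_\tau)-\mathcal N(Y_{\tau+1})$ have the joint law of the $E_\tau$. Hence $H(Y)=b(x)$ by \eqref{eq:B}.

On every sample path, $M$ is nondecreasing and
\[
M(Y\vee Y')=\max\{M(Y),M(Y')\},\qquad M(Y\wedge Y')\le\min\{M(Y),M(Y')\}.
\]
So $H$ is nondecreasing and submodular. The process $\mathcal N(c+\cdot)-\mathcal N(c)$ has the law of $\mathcal N$, and $\E[\mathcal N(c)]=c$. This proves the translation identity.

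\emph{Part (2):} Monotonicity and the translation identity make $H$ 1-Lipschitz in the maximum norm. For each $j$, the function $p\mapsto H(2^{-j}p)$ is L-convex on $\Z^{T+1}$. Taking $j$ large and applying (F1) gives midpoint convexity for any two dyadic points with $Y_T=0$. By continuity, $H$ is convex on $\{Y_T=0\}$. Since $Y$ is linear in $x$, the function $b$ is convex.

\emph{Part (3):} For $y\in\Z^{T+1}$, let
\[
F(y)=\beta\big(H(hy)-hy_T\big)-\sum_\tau r_{y_\tau-y_{\tau+1}},
\]
with $r_k=-\infty$ for $k\notin\{0,\dots,n\}$. The sequence $-r_k$ is convex, and a convex function of the difference of two coordinates is submodular. So $F$ is submodular. It satisfies $F(y+\one)=F(y)$, and it equals $-G$ when $y_T=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
\emph{Part (1):} The map $s\mapsto\hat y_s(z)$ is integer-valued and is a maximum of affine functions with slopes in $[-n,0]$. The differences $\hat m_\tau=\hat y_\tau-\hat y_{\tau+1}$ therefore lie in $\{0,\dots,n\}$ and are nonincreasing. Since $z\in\mathcal Z$, we have $\hat y_T=z_0=0$ and $\hat y_0=z_n$.

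\emph{Part (2):} Let $\hat R(z)=\sum_k\Delta_k(z_k-z_{k-1})$. On all of $\mathcal Z$, define
\[
\hat F(z)=\beta\big(H(h\hat y(z))-hz_0\big)-\hat R(z),
\]
and let $\hat F=+\infty$ elsewhere. The set $\mathcal Z$ is closed under $\vee$, $\wedge$, and the addition of $\pm\one$. The definition of $\hat y$ gives
\[
\hat y(z\vee z')=\hat y(z)\vee\hat y(z'),\qquad
\hat y(z\wedge z')\le\hat y(z)\wedge\hat y(z'),\qquad
\hat y(z+\one)=\hat y(z)+\one .
\]
As $H$ is nondecreasing and submodular, the first two relations show that $H(h\hat y(z))$ is submodular in $z$. Since $\hat R$ is linear, $\hat F$ is submodular. The third relation gives $\hat F(z+\one)=\hat F(z)$. Finally, $\hat F=-\hat G$ when $z_0=0$.

\emph{Part (3):} Let $m$ be monotone, and set $m_{-1}=n$ and $m_T=0$. Then
\[
y_s(m)+ks=\sum_{\tau<s}k+\sum_{\tau\ge s}m_\tau\ge z_k(m),
\]
with equality whenever $m_{s-1}\ge k\ge m_s$. Each $s$ has such a $k$, and each $k$ has such an $s$. Therefore
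\begin{equation}\label{eq:conj}
y(m)=\hat y(z(m)),\qquad z_k(m)=\min_s\{y_s(m)+ks\}.
\end{equation}
Also, $z_k(m)-z_{k-1}(m)$ counts the periods with $m_\tau\ge k$. Hence $z(m)\in\mathcal Z$, the revenue of $m$ is $\hat R(z(m))$, and $\hat G(z(m))=G(m)$. Some optimal policy is monotone, so $\max\hat G\ge G^*$.

Conversely, take $z\in\mathcal Z$ with $z_0=0$, and put $m=\hat m(z)$ and $z'=z(m)$. By \eqref{eq:conj},
\[
z'_k=\min_s\{\hat y_s(z)+ks\}\ge z_k .
\]
Moreover, $z'_0=0$ and $z'_n=\hat y_0(z)=z_n$. Summation by parts gives
\[
G(m)-\hat G(z)=\hat R(z')-\hat R(z)=\sum_{k=1}^{n-1}(\Delta_k-\Delta_{k+1})(z'_k-z_k)\ge0 .
\]
If $z$ maximizes $\hat G$, it follows that $G(\hat m(z))\ge G^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
\emph{Part (1):} Take a best policy $m$ under the stated constraints and sort its early entries. Put $j=T-L$, and suppose that $m_0\ge m_j+2$. Let $m'$ result from lowering $m_0$ by one and raising $m_j$ by one. This raises revenue by $\Delta_{m_j+1}-\Delta_{m_0}\ge\gamma h$.

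To compare backorders, let $E^\circ_\tau$ be the express orders when only $m_0$ is lowered. Add an independent Poisson variable $\xi$ with mean $h$, in period $0$ for $m$ and in period $j$ for $m'$. Call the resulting backorders $B$ and $B'$, and put
\[
W=\max_{1\le s\le j}\ \sum_{\tau=s}^{T-1}(E^\circ_\tau-K_\tau).
\]
In \eqref{eq:B}, only the terms with $1\le s\le j$ change, and each rises by $\xi$. Since $B\ge0$, we have $B'-B\le\xi\,\ind\{W+\xi\ge1\}$. The Poisson identity $\E[\xi\psi(\xi)]=h\E[\psi(\xi+1)]$ then gives
\[
\E[B'-B]\le h\,\p(W+\xi\ge0).
\]
The variable $W+\xi$ is a maximum of net inputs under $m'$ over windows that end at the deadline and have length at least $L$. Lemma~\ref{lem:tail}, read backward from the deadline, bounds the probability by $e^{-L/\kappa(v_n)}$. By \eqref{eq:L}, this is less than $\gamma/\beta$. Hence $G(m')>G(m)$, a contradiction.

The early entries are thus nonincreasing and differ by at most one. They are determined by their sum.

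\emph{Part (2):} The profit in question is the maximum of $G$ over $y_1,\dots,y_{T-L}$. The claim follows from Proposition~\ref{prop:primal}(3) and (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Among the policies that are better than $m$, choose $m'$ to minimize $\|m'-m\|_1$. Sorting $m'$ does not lower its profit, and it does not increase its distance to the sorted vector $m$. We may therefore take $m'$ to be monotone.

Restrict $G$ to policies whose $\tau$th entry lies between $m_\tau$ and $m'_\tau$ for every $\tau$. These are bounds on the differences $y_\tau-y_{\tau+1}$, so the restriction is \Ln-concave. By (F3), it contains a better policy than $m$ with profile $y(m)\pm\chi_S$. By minimality, that policy is $m'$.

It follows that the nonzero entries of $m'-m$ are $\pm1$ and alternate in sign. On each run of $m$, the sequence $m'-m$ is also nonincreasing. A run therefore contains at most one $+1$, in its first period, and at most one $-1$, in its last period.
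\end{proof}

\subsection{Proofs of the algorithmic results (Theorems \ref{thm:main}--\ref{thm:approx})}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Proposition~\ref{prop:primal} if $d=T$, Proposition~\ref{prop:dual} if $d=n$, and Proposition~\ref{prop:early} otherwise. In each case we must minimize an \Ln-convex function $F$ of $d$ variables. Its domain consists of the integer points of a full-dimensional polytope $P\subseteq[0,nT]^d$, defined by integer bounds on consecutive differences. The origin is feasible.

Each point $p$ of the domain gives a policy with at most $d+1$ runs and profit at least $-F(p)$. Moreover, $\min F=-G^*$. The runs can be computed in $\mathrm{poly}(d,\log(2nT))$ operations. In the conjugate formulation this is done by binary search on the monotone sequence $\hat m(z)$. The revenue follows from the runs, so one evaluation of $G$ gives the backorders of the policy and hence $F(p)$.

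\emph{Part (1):} Apply (F5) and (F6). The sets $S$ with $F(p\pm a\chi_S)<\infty$ form a ring family that can be read off from the difference constraints.

\emph{Part (2):} By Lemma~\ref{lem:eval} in Appendix~\ref{app:impl}, both $F$ and $\bar F$ can be approximated in the stated time. By \eqref{eq:tail}, their values have a bound of polynomial encoding length. By (F4) and (F7), we find $p\in P$ with $\bar F(p)\le\min F+\eta/2$. One of the at most $d+1$ integer points averaged in $\bar F(p)$ is at least as good as $p$. Evaluate $F$ at each of them to within $\eta/4$, and return the policy of the best one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $n<n_f$, $\gamma=2\delta_f=2(\umax-\umin)/n_f$, and $\kappa(v_n)\le\kappa(\lambda)$. This gives the general bound and part (1). If $\umin=0$, then $r_k=h\delta_fk(n_f-k)$, so $n=\lfloor n_f/2\rfloor$ and $v_n\le\lambda/2<\E[K]/2$. Hence $\kappa(v_n)\le24(1+scv[K])$, which gives part (2).
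\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Part (1):} Let $\bar r$ be the upper concave envelope of the points $(v_k,r_k)$. It is nondecreasing on $[0,v_n]$. Its breakpoints $0=u_0<\dots<u_q=v_n$ are ladder rates at which it equals the actual revenue.

The function $\sum_\tau\bar r(x_\tau)-\beta b(x)$ is concave on $[0,v_n]^T$ by Proposition~\ref{prop:primal}(2), and its maximum is at least $G^*$. By (F7) and Lemma~\ref{lem:eval}, we find a point $x$ with value at least $G^*-\eta$.

Let $t_{\tau l}\in[0,1]$ be the fraction of $[u_{l-1},u_l]$ that lies below $x_\tau$. Define
\[
s_l=\Big\lfloor\sum_\tau t_{\tau l}\Big\rfloor,\qquad
x'_\tau=\sum_{l=1}^q(u_l-u_{l-1})\,\ind\{\tau<s_l\}.
\]
Since $s_1\ge\dots\ge s_q$, every $x'_\tau$ is a breakpoint, and $x'$ is the rate vector of a monotone policy. For all $j$ and $l$, we have $\sum_{\tau\ge j}t_{\tau l}\ge(s_l-j)^+$. Hence $\sum_{\tau\ge j}x'_\tau\le\sum_{\tau\ge j}x_\tau$ for all $j$, and $b(x')\le b(x)$ by Proposition~\ref{prop:primal}(1). The revenue lost is
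\[
\sum_l\big(\bar r(u_l)-\bar r(u_{l-1})\big)\Big(\sum_\tau t_{\tau l}-s_l\Big)\le r_n=R^{\max}/T .
\]

\emph{Part (2):} If $T\ge2/\varepsilon$, apply part (1) with $\eta=\min\{1,\varepsilon R^{\max}\}/2$.

Otherwise, group the fees by the value of $\lfloor2r_k/(\varepsilon r_n)\rfloor$ and keep the fee with the smallest rate in each group. Replacing each fee of an optimal policy by its representative does not raise backorders, and it loses at most $\varepsilon R^{\max}/2$ in revenue. At most $2/\varepsilon+1$ fees remain, so there are at most $2^{T+2/\varepsilon+1}\le2^{4/\varepsilon+1}$ monotone policies on them. Evaluate each to within $\varepsilon R^{\max}/4$ and return the best.
\end{proof}

\subsection{Proof of the hardness result (Theorem \ref{thm:hard})}\label{app:hard}

\begin{proof}
We reduce from unweighted \textsc{Max-Cut} (Garey et al.\ 1976). Take a simple graph with vertices $0,\dots,\nu-1$ and $M\ge1$ edges, and put $T=3\nu$. By adding isolated vertices, we may assume that $T$ exceeds any fixed constant. All error terms below are uniform over graphs and policies as $T\to\infty$. For a vector $x$ and an interval $J$ of periods, write $x(J)=\sum_{\tau\in J}x_\tau$.

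\medskip
\emph{Part (1): Cuts as interval sums.}
Let $g_\tau=2$ if $\tau\equiv1\pmod3$, and let $g_\tau=1$ otherwise. The family $\mathcal I$ contains the interval $[3i,3i+2]$ with weight $\omega_I=M$ for each vertex $i$. It also contains the interval $[3i+1,3j+1]$ with weight $\omega_I=1$ for each edge $\{i,j\}$ with $i<j$. The total weight is $\Omega=M(\nu+1)\le T^3$. Put
\[
\Phi(\zeta)=\sum_{I\in\mathcal I}\omega_I|\zeta(I)|.
\]

Consider vectors with $\zeta_\tau=\pm g_\tau$. The sum over a vertex interval is even, so $\Phi(\zeta)\ge2M$ if any such sum is nonzero. Otherwise $\zeta$ equals $(\sigma_i,-2\sigma_i,\sigma_i)$ on the interval of vertex $i$, for signs $\sigma_i$. The interval of the edge $\{i,j\}$ then has sum $-(\sigma_i+\sigma_j)$. Hence
\begin{equation}\label{eq:cut}
\min_{\zeta_\tau=\pm g_\tau}\Phi(\zeta)=2\,(M-\text{size of a maximum cut}).
\end{equation}

\medskip
\emph{Part (2): The fulfillment center.}
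Set
\[
\Gamma=T^{16},\quad A=T^{18},\quad\alpha=T^{-50},\quad\beta=2A/\alpha,\quad\lambda=\beta+2AT^2,\quad\bar K=\lambda\alpha^{-7},
\]
and let $c_\tau=A(T^2+T-\tau)$. For a nonempty interval $J$,
\[
c(J)/A=|J|\,T^2+\sum_{\tau\in J}(T-\tau),
\]
and the last sum is less than $T^2$. So $c(J)$ determines first the length and then the position of $J$. The numbers $c(J)$ are therefore distinct multiples of $A$, each at most $2T^{21}$.

Valuations are uniform on $[0,\lambda]$, so the rate $x$ has fee $\lambda-x$ and revenue $x(\lambda-x)$. Capacity has the distribution
\[
\p(K=\bar K)=\alpha,\qquad \p(K=c(I))=\alpha\omega_I\quad(I\in\mathcal I),\qquad \p(K=0)=1-\alpha(1+\Omega).
\]
We call the value $\bar K$ a \emph{reset} and the values $c(I)$ \emph{medium}. Since $\E[K]\ge\alpha\bar K\ge2\lambda$ and $\E[K^2]\le\bar K\E[K]$, the system is stable and $\kappa(\lambda)\le24/\alpha$.

\medskip
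\emph{Part (3): Expected backorders.}
We show that for $x\in[0,2T^{20}]^T$,
\begin{equation}\label{eq:expand}
b(x)=b(0)+\sum_\tau(1-\alpha)^{T-\tau}x_\tau-\alpha^2\big(\Psi(x)+o(\Gamma)\big),
\end{equation}
where
\[
\Psi(x):=\sum_J\sum_{I\in\mathcal I}\omega_I\min\{x(J),c(I)\}
\]
and $J$ ranges over all nonempty intervals in $\{0,\dots,T-1\}$.

Consider the periods $-1,0,\dots,T-1$. If they contain a reset, let the last one be in period $i-1$. Let $Q$ be the number of express orders processed in periods $i,\dots,T-1$ by a system that starts period $i$ empty. If there is no reset, put $i=0$ and $Q=0$. Define
\[
Z=\sum_{\tau\ge i}E_\tau-Q .
\]
Let $B^0$ be the backorders with no express orders, for the same $X$ and the same capacities. Both $Z$ and $B-B^0$ lie between $0$ and $\sum_\tau E_\tau$.

Call an outcome \emph{good} if two conditions hold. First, the demand in period $-1$ is at least $\lambda/2$. Second, the total backlog at the start of period $-1$ plus all demand in periods $-1,\dots,T-1$ is at most $\bar K$. On a good outcome, every reset empties the system. If there is no reset, the total capacity in these periods is at most $2(T+1)T^{21}<\lambda/2$, so urgent work never runs out. In both cases $B-B^0=Z$.

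Kingman's (1962) inequality bounds the stationary mean of a reflected random walk with i.i.d.\ increments $\xi$ of negative mean by $\mathrm{Var}(\xi)/(2|\E[\xi]|)$. Applying it with the smaller capacity $(2\lambda/\alpha)\ind\{K=\bar K\}$ gives $\E[X]=O(\lambda/\alpha)$. By Markov's inequality and the Poisson tail bound $e^{-\lambda/8}$, an outcome fails to be good with probability $O(\alpha^6)$. The Cauchy--Schwarz inequality now gives
\[
b(x)-b(0)=\E[Z]+O(\alpha^3T^{21}).
\]
The event $\{i\le\tau\}$ says that periods $\tau,\dots,T-1$ contain no reset. Therefore
\[
\E[Z]=\sum_\tau(1-\alpha)^{T-\tau}x_\tau-\E[Q].
\]

It remains to estimate $\E[Q]$. We have $Q=0$ unless a medium value follows the last reset. There are two cases.
\begin{enumerate}
\item[(a)] At least two medium values follow. This has probability at most $T^3\alpha(\alpha\Omega)^2\le\alpha^3T^9$, and it contributes $O(\alpha^3T^{30})$ to $\E[Q]$.
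\item[(b)] Exactly one follows, say the value $c(I)$ in period $j$. For given $I$ and $J=[i,j]$, this has probability
\[
\alpha^2\omega_I\,\p(K=0)^{T-i-1}=\alpha^2\omega_I\big(1-O(\alpha T^4)\big).
\]
Here $Q=\min\{\sum_{\tau\in J}E_\tau,\,c(I)\}$. Its conditional mean differs from $\min\{x(J),c(I)\}$ by at most $\sqrt{x(J)}=O(T^{10.5})$.
\end{enumerate}
Since $\sum_J\sum_I\omega_I\le T^5$, we obtain
\[
\E[Q]=\alpha^2\big(\Psi(x)+O(T^{15.5})+O(\alpha T^{30})\big),
\]
which proves \eqref{eq:expand}.

\medskip
\emph{Part (4): The fee ladder.}
Define an affine function $\Psi_0$ by replacing each minimum in $\Psi$ with $x(J)$ if $c(J)<c(I)$, with $c(I)$ if $c(J)>c(I)$, and with $(x(I)+c(I))/2$ if $J=I$. Its slopes $a_\tau$ lie in $[0,T^5]$, and $|\Psi-\Psi_0|=O(T^{26})$ on $[0,2T^{20}]^T$.

If $\|x-c\|_\infty\le3\Gamma$, then $|x(J)-c(J)|<A$ for all $J$. The terms with $J\ne I$ then agree in $\Psi$ and $\Psi_0$, so
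\begin{equation}\label{eq:kink}
\Psi(x)-\Psi_0(x)=-\tfrac12\Phi(x-c).
\end{equation}

Put
\[
c'_\tau=\tfrac12\big(\lambda-\beta(1-\alpha)^{T-\tau}+\beta\alpha^2a_\tau\big).
\]
Since $\beta\alpha=2A$ and $\beta\alpha^2=2T^{-32}$, expanding the power gives $c'_\tau=c_\tau+O(T^{-27})$. Using \eqref{eq:expand} and completing the square, the profit of the rates $x$ is
\begin{equation}\label{eq:profit}
\text{constant}-\|x-c'\|_2^2+2T^{-32}\big(\Psi(x)-\Psi_0(x)+o(\Gamma)\big).
\end{equation}

Let $\tilde c_\tau$ be $c'_\tau$ rounded to a multiple of $\alpha$. The ladder consists of the rate $0$ and the $2T$ rates $\tilde c_\tau\pm\Gamma g_\tau$, all of which lie in $[0,2T^{20}]$. The corresponding fees belong to the uniform grid with $\delta_f=\alpha$ and $n_f=\lambda/\alpha$. The instance is computable in polynomial time and satisfies the size bounds in the theorem.

\medskip
\emph{Part (5): Recovering the cut.}
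Call a policy \emph{aligned} if its rates are $x=\tilde c+\Gamma\zeta$ with $\zeta_\tau=\pm g_\tau$. An aligned policy has
\[
\|x-c'\|_2^2=\Gamma^2\sum_\tau g_\tau^2+O(T^{-33})=O(T^{33}).
\]
Any other policy has $|x_\tau-c'_\tau|\ge A/2$ in some period, so its squared distance is at least $T^{36}/4$. The last term in \eqref{eq:profit} is $o(1)$. Hence every policy within one unit of the optimal profit is aligned.

For an aligned policy, $\Phi(x-c)=\Gamma\Phi(\zeta)+o(1)$. By \eqref{eq:kink} and \eqref{eq:profit}, its profit is
\[
\text{constant}-T^{-16}\big(\Phi(\zeta)+o(1)\big).
\]
Since $\Phi(\zeta)$ is an integer, any policy within $T^{-16}/2$ of the optimum minimizes $\Phi$. By \eqref{eq:cut}, it reveals the size of a maximum cut. Finally, $R^{\max}\le2T^{21}\lambda=O(T^{89})$, so the theorem holds with the exponent $106$.
\end{proof}

\section{Implementation details}\label{app:impl}

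The bit-time bounds use the following routine, which depends only on Appendix~\ref{app:tools}.

\begin{lemma}[Policy evaluation]\label{lem:eval}
For rational $x\in[0,\lambda]^T$ given by its runs, $b(x)$ can be computed to within $\eta\in(0,1)$ in bit time polynomial in $\lambda$, $\kappa(\lambda)$, $\log(1/\eta)$, and the input length.
\end{lemma}

\begin{proof}
Let $W_u$ be arrivals minus capacity over the last $u$ periods before the deadline. Here we count express orders in the current cycle and all orders in earlier cycles. Expanding $X$ in \eqref{eq:B} gives $B=\sup_{u\ge0}W_u$. Thus
\[
0\le B-\max_{u\le\ell}W_u\le\sum_{u>\ell}W_u^+ .
\]
By \eqref{eq:tail}, the right side has mean at most $\eta/3$ for some $\ell$ polynomial in $\lambda$, $\kappa(\lambda)$, and $\log(1/\eta)$.

The variable $\max_{u\le\ell}W_u$ is the final backlog of a queue that starts empty $\ell$ periods before the deadline. Cap each of its $\ell$ Poisson inputs at a level $M=O(1+\lambda+\log(\ell/\eta))$, chosen so that the expected total excess is at most $\eta/3$. This changes the mean backlog by at most $\eta/3$.

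The capped queue has at most $\ell M+1$ states, and its final distribution follows from $\ell$ multiplications by stochastic matrices. Errors in total variation add over these steps. Computing the entries to $O(\log(\ell M/\eta))$ bits therefore contributes at most a further $\eta/3$.
\end{proof}

\end{document}
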